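# A short proof of the risk bound for nonparametric learning with matrix-valued predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimator of Lee, Li, Zhang and Wang, which recovers a conditional probability from a series of low-rank, two-way sparse weighted classifiers. We give a short proof of its error bound for the full range $\alpha\in[0,1]$ of the regularity index. The argument rests on a dichotomy. For $\alpha\le 1/2$, regularity is unnecessary, because averaging over the levels replaces it. For $\alpha>1/2$, regularity forces the regression function to take finitely many values, and the errors at neighboring levels telescope. A single deviation inequality, which does not involve $\alpha$, serves both cases. The proof loses no logarithmic factor, and it shows that the error bound need not grow with the resolution parameter.

*Keywords:* Nonparametric regression, matrix-valued predictors, weighted classification, margin condition, VC dimension

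## 1 Introduction

Brain networks and multichannel recordings give rise to a matrix predictor $X\in\mathbb R^{d\times d}$ paired with a label $y\in\{-1,1\}$. The goal is to estimate $\mu(X)=\mathbb P(y=1\mid X)$ from $n$ observations without prescribing its form. Lee, Li, Zhang and Wang (henceforth LLZW) fit a weighted classifier at each of $H-1$ levels and count the votes. Their main result, Theorem 3, states that with high probability

$$
\mathbb E|\hat\mu(X)-\mu(X)|\lesssim t_n^{\alpha/(2-\alpha)}+a_n^\alpha+\frac1H+Ht_n,\qquad t_n=\frac{r(s_1+s_2)\log d}{n}. \tag{1}
$$

Here $r$ is the rank, $(s_1,s_2)$ is the sparsity, and $a_n$ is an approximation error.

Their proof works level by level. It derives an identifiability inequality and a variance bound for each loss, solves a bracketing entropy equation, and imports a large deviation theorem for penalized risk minimization. It then sums the resulting rates, which diverge near the mass points of $\mu(X)$. The argument occupies two propositions, two preliminary theorems and six lemmas.

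### 1.1 Our contributions

First, we remove regularity from the probabilistic analysis. It is used once, to show that a distribution function has derivative zero. No variance bound, peeling argument or fixed-point equation is needed, and the hinge and $\psi$ losses are treated together. Apart from elementary probability, we use only two combinatorial facts, due to Warren (1968) and Haussler (1995).

Second, the shorter argument gives more. It yields the rate $t_n^{1/3}$ without regularity, and the rate $t_n^{1/2}$ when $\mu$ takes finitely many values. Neither bound contains the term $Ht_n$.

Third, we make explicit two conventions used in the proof of LLZW: the scaling of the penalty, and boundedness under hinge loss. Their printed statement departs from the first and omits the second. Appendix A shows that it is false under either departure. Without boundedness we still obtain (1) as an $O_P$ bound.

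### 1.2 Related work

#### 1.2.1 Probability estimation by classification

Estimating probabilities from weighted classifiers goes back to Langford and Zadrozny (2005) and Wang, Shen and Liu (2008). The former bound the squared error by the average classification regret, with no margin condition. Our Proposition 2(a) is an $L_1$ form of their observation.

The closest analyses are LLZW, its later version (Lee et al., 2021), and the tensor counterpart of Lee and Wang (2021). All three pass through rates at individual levels. The later version also treats real-valued responses, with additional factors of $\log H$. We consider binary responses only.

Our telescoping step is a discrete form of the envelope theorem (see Milgrom and Segal, 2002). To our knowledge, neither this step nor the dichotomy has been applied to the present estimator.

#### 1.2.2 Shifted empirical processes

Clipping the decision function, and treating the comparator's remaining loss separately, are standard devices (Steinwart and Christmann, 2008). Our symmetrization is the exponential-moment form of Lemma 5 in Zhivotovskiy and Hanneke (2016), which builds on the offset method of Liang, Rakhlin and Sridharan (2015).

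Hanneke, Wang and Xu (2026) use dyadic noise regions to remove a logarithm in classification under Tsybakov noise. Our Lemma 2 uses such regions as the stages of a chaining argument (Dudley, 1978). Bounding VC dimension by counting sign patterns follows Goldberg and Jerrum (1995).

### 1.3 Notation and organization

We write $P$ and $P_n$ for population and sample means, and $\operatorname{avg}_T$ for the average over a finite set $T$. Let $\operatorname{sign}z$ be $1$ for $z>0$ and $-1$ otherwise. Let $\bar z=\max(-1,\min(1,z))$ and $Y=(1+y)/2$. Expectations of fitted functions are taken over a fresh observation. Unless stated otherwise, $C$ and the constants in $\lesssim$ are absolute. We assume $d,H\ge2$ and $1\le r,s_1,s_2\le d$.

Section 2 defines the estimator. Section 3 gives the deterministic part of the argument, and Section 4 states the risk bounds. Proofs are in Appendices B and C.

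## 2 Estimation

Let $\mathcal F$ consist of the functions $f(X)=\langle X,B\rangle+b$, where $b\in\mathbb R$ and $B$ has rank at most $r$, at most $s_1$ nonzero rows and at most $s_2$ nonzero columns. Put $\|f\|_F=\|B\|_F$. The loss is either the hinge loss $\ell(z)=(1-z)_+$ or the $\psi$-loss $\ell(z)=2\min\{1,(1-z)_+\}$.

The levels are $\Pi=\{1/H,\dots,(H-1)/H\}$, and the weights are $w_\pi(1)=1-\pi$ and $w_\pi(-1)=\pi$. Given an i.i.d. sample and $\lambda>0$, choose any minimizers

$$
\hat f_\pi\in\arg\min_{f\in\mathcal F}\big\{P_n[w_\pi(y)\ell(yf)]+\lambda\|f\|_F^2\big\},
$$

and set

$$
\hat\mu(X)=\frac1{2H}+\frac1H\sum_{\pi\in\Pi}\mathbb 1\{\hat f_\pi(X)\ge0\}.
$$

Write $\sigma_\pi=\operatorname{sign}(\mu-\pi)$ for the Bayes rule, and $\mathcal N$ for the set of mass points of $\mu(X)$. Let $\rho(\pi,\mathcal N)$ be the distance from $\pi$ to $\mathcal N$, with $\rho(\pi,\emptyset)=1$. The following two hypotheses are those of LLZW.

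**Definition 1** (Regularity)**.** The function $\mu$ is $\alpha$-globally regular if $|\mathcal N|\le c<\infty$ and, for some $C_0$ and all but finitely many $\pi\in[0,1]$,

$$
\mathbb P(|\mu(X)-\pi|\le v)\le C_0v^{\alpha/(1-\alpha)}\qquad\text{for }0\le v<\rho(\pi,\mathcal N).
$$

For $\alpha=1$ the right side is read as zero.

**Assumption 1** (Approximation error)**.** For each $\pi\in\Pi\setminus\mathcal N$ there is a comparator $f^*_\pi\in\mathcal F$ with $\|f_\pi^*\|_F^2\le J_n$ and

$$
P\big[w_\pi(y)\{\ell(yf^*_\pi)-\ell(y\sigma_\pi)\}\big]\le a_n.
$$

## 3 From classification to regression

We begin with the only consequence of regularity that we need.

**Proposition 1** (Dichotomy)**.** *If $\mu$ is $\alpha$-globally regular with $\alpha>1/2$, then $\mu(X)\in\mathcal N$ almost surely.*

Both losses have the form $\ell(z)=1-\bar z+q(z)$, with $q\ge0$ and $q(\pm1)=0$. Indeed, $q(z)=(-1-z)_+$ for the hinge loss and $q(z)=(1-|z|)_+$ for the $\psi$-loss. Since $yw_\pi(y)=Y-\pi$,

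$$
w_\pi(y)\{\ell(yf)-\ell(y\sigma_\pi)\}=g_{\pi,f}+w_\pi(y)q(yf),\qquad g_{\pi,f}:=(Y-\pi)(\sigma_\pi-\bar f). \tag{2}
$$

Thus $\hat f_\pi$ minimizes

$$
F_\pi(f)=P_n[g_{\pi,f}+w_\pi(y)q(yf)]+\lambda\|f\|_F^2.
$$

Denote the minimum by $m_\pi$, and define

$$
Z_\pi=\sup_{f\in\mathcal F}(P-2P_n)g_{\pi,f},\qquad Z'_\pi=\sup_{f\in\mathcal F}(P_n-2P)g_{\pi,f}.
$$

By continuity in $(B,b)$, these suprema may be taken over a countable set. Since $q\ge0$, every $f\in\mathcal F$ satisfies

$$
0\le\mathbb E\big[|\mu-\pi|\,|\sigma_\pi-\bar f|\big]=Pg_{\pi,f}\le2F_\pi(f)+Z_\pi. \tag{3}
$$

Let $e_\pi\in[0,2]$ be the value of $\mathbb E|\sigma_\pi-\bar f|$ at $f=\hat f_\pi$. If all votes in $\hat\mu$ agreed with the Bayes rules, the error would be at most $1/(2H)$. A wrong vote costs at most $1/H$ and occurs only where $|\sigma_\pi-\bar f|\ge1$. Hence

$$
\mathbb E|\hat\mu-\mu|\le\frac1{2H}+\frac1H\sum_{\pi\in\Pi}e_\pi. \tag{4}
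$$

We bound this sum in two ways.

**Proposition 2** (Sums over levels)**.**

*(a) For every $T\subset\Pi$ and $u\ge1/H$,*

$$
\frac1H\sum_{\pi\in T}e_\pi\le6u+\frac1{uH}\sum_{\pi\in T}(2m_\pi+Z_\pi).
$$

*(b) Let $L<R$ be levels with $\sigma_L=\sigma_R$ almost surely, and suppose $T=\Pi\cap(L,R)$ is nonempty. Then, almost surely,*

$$
\frac1H\sum_{\pi\in T}e_\pi\le8\operatorname{avg}_Tm_\pi+2(Z_L+Z_R).
$$

Part (b) does not involve the distance from a level to a mass point, so no divergent terms have to be summed.

## 4 Statistical learning theory

Fix any $V\ge22(s_1+s_2)(r+\log d)$ and put $t=V/n$. The next inequality holds for every distribution of $(X,y)$.

**Proposition 3** (Averaged deviation)**.** *Let $T\subset\Pi$ be nonempty and $u>0$. Suppose each closed interval of length $u$ contains at most $p|T|$ points of $T$. With probability at least $1-e^{-V}$,*

$$
\operatorname{avg}_TZ_\pi\lesssim pu+t/u.
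$$

*The same statement holds for $Z'_\pi$.*

Let $M=\max_{\pi\in\Pi\setminus\mathcal N}\|q(yf_\pi^*)\|_\infty$, where the norm is the essential supremum. For the $\psi$-loss, $M\le1$. For the hinge loss, $M\le\max_\pi\|f^*_\pi\|_\infty$. The next theorem places no restriction on $M$ or $\lambda$.

**Theorem 1** (Accuracy without regularity)**.** *Suppose Assumption 1 holds. For $\delta\in(0,1)$, set*

$$
a=\lambda J_n+\min\Big\{\frac{a_n}{\delta},\ a_n+\frac{M\log(1/\delta)}n\Big\}.
$$

*(a) With probability at least $1-\delta-2e^{-V}$,*

$$
\mathbb E|\hat\mu-\mu|\lesssim t^{1/3}+a^{1/2}+\frac{1+|\Pi\cap\mathcal N|}{H}.
$$

*(b) If $\mu(X)$ almost surely takes at most $K$ values, then with probability at least $1-(K+1)(\delta+2e^{-V})$,*

$$
\mathbb E|\hat\mu-\mu|\lesssim K\Big(t^{1/2}+a+\frac1H\Big).
$$

Together with Proposition 1, this gives the main theorem of LLZW.

**Theorem 2** (LLZW, Theorem 3)**.** *Suppose $\mu$ is $\alpha$-globally regular with $\alpha\in[0,1]$, Assumption 1 holds, and $\lambda J_n\le c_1t_n^{1/(2-\alpha)}$.*

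*(a) For the $\psi$-loss, and for the hinge loss with $\|f^*_\pi\|_\infty\le c_2$, the bound (1) holds with probability at least $1-3(c+1)d^{-r(s_1+s_2)}$.*

*(b) With no boundedness condition, for every $\delta\in(0,1)$ the bound (1) holds with $a_n/\delta$ in place of $a_n$, with probability at least $1-(c+1)(\delta+2d^{-r(s_1+s_2)})$.*

*The constant in (1) depends only on $c$, $c_1$ and, in the bounded hinge case, $c_2$.*

**Remark 1** (Comparison of hypotheses)**.** LLZW prove their result with $\lambda\asymp t_n^{1/(2-\alpha)}/J_n$; see their equation (28) and Lemma 6. Their printed statement places $J_n$ inside the power. The two choices agree when $J_n\asymp1$ or $\alpha=1$.

For the hinge loss, their Proposition 4 assumes that the decision functions are bounded by a constant. Part (a) asks this only of the comparators. We do not need their conditions that $\|X\|_F\le1$ and that the intercept is known, and we impose no relation between $n$ and $d$.

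## 5 Discussion

The bound (1) suggests a continuum of rates and a tradeoff in $H$. Theorem 1 shows that two rates suffice, and that refining the grid does no harm. For negligible $a$, large $H$ and a bounded number of mass points, it improves the exponent $\alpha/(2-\alpha)$ to $1/3$ when $\alpha<1/2$, and to $1/2$ when $1/2<\alpha<2/3$.

The matrix structure enters only through Lemma 1. Subject to measurability, the proof therefore applies to any family that is closed under adding constants and whose positivity sets have finite VC dimension.

# Appendix

## A Necessity of the two conventions

The examples below justify the reading in Remark 1 and are not used in the proofs. In both, $d=n$, $r=s_1=s_2=1$, $H=\lceil\sqrt n\rceil$, and $X=xE$, where $E$ is a fixed matrix unit and $x$ is a scalar. Also $\mu\in\{0,1\}$, so Definition 1 holds for every $\alpha$.

**Example 1** (The printed penalty)**.** Let $y$ be uniform and $x=\varepsilon y$. The comparator $x/\varepsilon$ gives $a_n=M=0$ and $J_n=\varepsilon^{-2}$. Take $\alpha=1/2$ and $\lambda=(t_n/J_n)^{2/3}$, with $\varepsilon$ so small that $\lambda J_n\ge32$.

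On the support, $\hat f_\pi=b+\beta y$, and comparison with $f=0$ gives $|\beta|\le1/4$. If $b+\beta\ge0$, every negative observation has loss at least $1/2$. For $\pi\ge0.9$, this is worse than the constant $-1$ once a third of the labels are negative. So with probability tending to one, $\hat\mu(\varepsilon E)\le0.9+1/H$, whereas $\mu(\varepsilon E)=1$. Thus (1) fails.

**Example 2** (Unbounded hinge comparators)**.** Let $\gamma=n^{-1/4}$, $\varepsilon=1/(4n\gamma)$ and $\kappa\in(0,1)$. Let $(x,y)$ equal $(\varepsilon,1)$ with probability $\gamma$, $(1,-1)$ with probability $\kappa/n$, and $(0,-1)$ otherwise. The comparator $2x/\varepsilon-1$ gives $a_n=8\kappa\gamma$.

Let $N_x$ count the observations at $x$. With probability tending to $1-e^{-\kappa}$, we have $N_1\ge1$ and $N_\varepsilon\le2n\gamma<N_0$. For affine $f$, the function $\varphi=(1+f)_+$ satisfies $\varphi(\varepsilon)\le\varphi(0)+\varepsilon\varphi(1)$. On this event and for $\pi\ge1/2$, the objective at $f$ therefore exceeds that at the constant $-1$ by at least

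$$
\frac{(N_0-N_\varepsilon)\varphi(0)+(1-\varepsilon N_\varepsilon)\varphi(1)}{2n}.
$$

It follows that $\hat f_\pi(\varepsilon E)\le-1$ for all $\pi\ge1/2$, whatever the value of $\lambda$. Hence $\mathbb E|\hat\mu-\mu|\ge\gamma/2=a_n/(16\kappa)$.

At $\alpha=1$, the right side of (1) is $(1+o(1))a_n$. Let $\kappa=\kappa_n$ take each value $1/2,1/3,\dots$ infinitely often. Then no constant makes (1) hold with probability tending to one.

## B Proofs

### B.1 Proof of Proposition 1

Since $\alpha>1/2$, we have $\mathbb P(|\mu(X)-\pi|\le v)=o(v)$ as $v\downarrow0$ for all $\pi$ outside a finite set. The distribution function of $\mu(X)$ has derivative zero at each such $\pi$, so it is constant between consecutive exceptional points. The law of $\mu(X)$ is therefore finitely supported, and its support is $\mathcal N$. ∎

### B.2 Proof of Proposition 2

(a) Splitting according to whether $|\mu-\pi|\le u$, we get from (3)

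$$
e_\pi\le2\,\mathbb P(|\mu-\pi|\le u)+(2m_\pi+Z_\pi)/u.
$$

Any value of $\mu$ lies within $u$ of at most $2uH+1\le3uH$ levels. Summing over $T$ proves the claim.

(b) List the levels in $[L,R]$ as $L=\pi_0<\dots<\pi_k=R$, and abbreviate $f_j=\hat f_{\pi_j}$ and $m_j=m_{\pi_j}$. These levels share one Bayes rule, so $F_\pi(f)$ is affine in $\pi$ along them. Thus

$$
F_{\pi_i}(f_j)=m_j+(i-j)\beta_j
$$

for some slope $\beta_j$. The left side is at least $m_i$. Taking $i=j\pm1$ gives, for $0<j<k$,

$$
m_{j+1}-m_j\le\beta_j\le m_j-m_{j-1}.
$$

Consequently,

$$
F_L(f_j)+F_R(f_j)\le2m_j+j(m_j-m_{j+1})+(k-j)(m_j-m_{j-1}).
$$

Summed over $0<j<k$, the last two terms telescope to $\sum_j(m_j-m_k)$ and $\sum_j(m_j-m_0)$. Hence

$$
\operatorname{avg}_{0<j<k}\{F_L(f_j)+F_R(f_j)\}\le4\operatorname{avg}_Tm_\pi-m_L-m_R. \tag{5}
$$

Now $|\mu-L|+|\mu-R|\ge k/H$. Adding (3) at the levels $L$ and $R$, with $f=f_j$, gives

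$$
\frac kH\,e_{\pi_j}\le2\{F_L(f_j)+F_R(f_j)\}+Z_L+Z_R.
$$

Average over $j$ and apply (5). The claim follows because $|T|\le k$ and, by (3), $-2m_\pi\le Z_\pi$. ∎

### B.3 Proof of Proposition 3

Put $\theta=nu/64$. By Jensen's inequality, replacing $P$ by the mean over an independent second sample can only increase $\mathbb E\exp(\theta\operatorname{avg}_TZ_\pi)$. Write $g_i$ and $g_i'$ for the values of $g_{\pi,f}$ on the two samples.

Exchange the two $i$th observations according to independent uniform signs $\epsilon_i$. This preserves the joint law and turns $g_i'-2g_i$ into

$$
\tfrac12(3\epsilon_i-1)g_i'+\tfrac12(-3\epsilon_i-1)g_i.
$$

The two halves define identically distributed processes, so convexity gives

$$
\mathbb E\exp(\theta\operatorname{avg}_TZ_\pi)\le\mathbb E\exp\Big(\frac u{64}\operatorname{avg}_T\sup_{f\in\mathcal F}\sum_{i=1}^n(3\epsilon_i-1)g_i\Big). \tag{6}
$$

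Reversing the roles of the samples gives the same bound for $Z'_\pi$.

Define

$$
\zeta_{\pi,i}=(3\epsilon_i-1)(Y_i-\pi)\sigma_\pi(X_i),\qquad D_\pi(f)=\{i:\operatorname{sign}f(X_i)\ne\sigma_\pi(X_i)\}.
$$

Since $\bar z=\frac12\int_{-1}^1\operatorname{sign}(z-s)\,ds$ and $f-s\in\mathcal F$,

$$
\sum_i(3\epsilon_i-1)g_i=\int_{-1}^1\sum_{i\in D_\pi(f-s)}\zeta_{\pi,i}\,ds\le2\max_{f'\in\mathcal F}\sum_{i\in D_\pi(f')}\zeta_{\pi,i}.
$$

Condition on $X_1,\dots,X_n$. For each $\pi$, the $\zeta_{\pi,i}$ are independent, lie in $[-4,4]$, and have means $-|\mu(X_i)-\pi|$. Symmetric difference with a fixed set preserves shattering, so by Lemma 1 the sets $D_\pi(f)$ have VC dimension at most $V$. Lemma 2 therefore applies, with

$$
n_{\pi,k}=\#\{i:|\mu(X_i)-\pi|\le2^ku\}.
$$

The hypothesis on $T$ gives $\operatorname{avg}_Tn_{\pi,k}\le2^{k+1}pn$ for every sample. By Hölder's inequality over $\pi\in T$, the right side of (6) is at most $\exp\{C(V+pnu^2)\}$. Markov's inequality completes the proof. ∎

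### B.4 Proof of Theorem 1

Fix a nonempty $T\subset\Pi\setminus\mathcal N$ and put $W=\operatorname{avg}_Tw_\pi(y)q(yf^*_\pi)\in[0,M]$. Both terms on the right of (2) have nonnegative mean. Assumption 1 thus gives $Pg_{\pi,f_\pi^*}\le a_n$ and $PW\le a_n$. From $m_\pi\le F_\pi(f^*_\pi)$ we obtain

$$
\operatorname{avg}_Tm_\pi\le2a_n+\lambda J_n+P_nW+\operatorname{avg}_TZ'_\pi.
$$

Each of the bounds $P_nW\le a_n/\delta$ and $P_nW\le2a_n+M\log(1/\delta)/n$ holds with probability at least $1-\delta$. The first is Markov's inequality. The second is trivial unless $0<M<\infty$, and then follows from $Pe^{W/M}\le1+2PW/M\le e^{2a_n/M}$. Using the smaller bound, we have with probability at least $1-\delta$

$$
\operatorname{avg}_Tm_\pi\le4a+\operatorname{avg}_TZ'_\pi. \tag{7}
$$

(a) Take $T=\Pi\setminus\mathcal N$, which we may assume nonempty, and $u=t^{1/3}+a^{1/2}+1/H$. Proposition 3 applies with $p=2uH/|T|$. Together with (7), it gives, with the stated probability,

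$$
\frac1H\sum_{\pi\in T}(2m_\pi+Z_\pi)\lesssim a+u^2+t/u\le3u^2.
$$

By Proposition 2(a), the levels in $T$ contribute at most $Cu$ to (4). Each remaining level contributes at most $2/H$.

(b) The grid splits into at most $K+1$ blocks of consecutive levels with a common Bayes rule. The endpoints $L,R$ of a block contribute at most $4/H$ to (4). Its interior $T$ contains no mass point, since $\mathbb P(L<\mu\le R)=0$.

If $T$ is nonempty, apply Proposition 3 with $p=1$ and $u=t^{1/2}$, once to $Z'$ on $T$ and once to $Z$ on $\{L,R\}$. By (7) and Proposition 2(b), the interior contributes at most $C(a+t^{1/2})$, except with probability $\delta+2e^{-V}$. Summing over the blocks proves the claim. ∎

### B.5 Proof of Theorem 2

Take $V=54nt_n$, which is admissible because $d\ge2$. For part (a), take $\delta=e^{-V}$ and put $a'=a_n$. For part (b), put $a'=a_n/\delta$. We may assume $t_n,a'\le1$, since otherwise the bound is trivial. In both parts,

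$$
a\lesssim t_n^{1/(2-\alpha)}+a'.
$$

If $\alpha\le1/2$, apply Theorem 1(a). Then $|\Pi\cap\mathcal N|\le c$, and $t^{1/3}+a^{1/2}\lesssim t_n^{\alpha/(2-\alpha)}+(a')^\alpha$.

If $\alpha>1/2$, Proposition 1 lets us apply Theorem 1(b) with $K\le c$. Then $a\lesssim t_n^{\alpha/(2-\alpha)}+(a')^\alpha$, and $2t_n^{1/2}\le1/H+Ht_n$. ∎

## C Auxiliary lemmas

We use the following two published facts.

* **Warren (1968).** If $m\ge k$, then $m$ real polynomials of degree at most two in $k$ variables realize at most $(8em/k)^k$ sign vectors with no zero entry.
* **Haussler (1995).** Let $0<\varepsilon\le1$. A family of subsets of an $m$-point set with VC dimension at most $V$ can be covered, within Hamming distance $\varepsilon m$, by at most $e(V+1)(2e/\varepsilon)^V$ of its members.

**Lemma 1** (VC dimension)**.** *The sets $\{f>0\}$, $f\in\mathcal F$, have VC dimension at most $22(s_1+s_2)(r+\log d)$.*

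*Proof.* There are at most $d^{s_1+s_2}$ choices of $s_1$ rows and $s_2$ columns. For each choice, a rank factorization of $B$ makes $f(X)$ a quadratic polynomial in $k=r(s_1+s_2)+1$ parameters. On a finite set of points, slightly lowering $b$ removes the zeros of $f$ without changing $\{f>0\}$.

If $m\ge k$ points are shattered, Warren's bound therefore gives $2^m\le d^{s_1+s_2}(8em/k)^k$. Since $\log(8ez)\le z/2+\log16$,

$$
(\log2-\tfrac12)\,m\le(s_1+s_2)\log d+k\log16.
$$

The result follows from $k\le\frac32r(s_1+s_2)$. ∎

**Lemma 2** (Sums with negative drift)**.** *Let $\mathcal D$ be a nonempty family of subsets of $\{1,\dots,n\}$ with VC dimension at most $V$, where $V\ge1$. Let $\zeta_i\in[-4,4]$ be independent, with means $-h_i\le0$. For $u>0$, put $n_k=\#\{i:h_i\le2^ku\}$. Then*

$$
\log\mathbb E\exp\Big(\frac u{32}\max_{D\in\mathcal D}\sum_{i\in D}\zeta_i\Big)\lesssim V+u^2\sum_{k\ge0}4^{-k}n_k.
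$$

*Proof.* Let $v_k=2^ku$ and $A_k=\{i:h_i\le v_k\}$. By Haussler's bound, each $D\cap A_k$ lies within Hamming distance $V/v_k^2$ of a set $D_k\subset A_k$ taken from a fixed family $\mathcal D_k$, where

$$
\log|\mathcal D_k|\lesssim V\log(2+n_kv_k^2/V)\lesssim(k+1)V+2^{-k}u^2n_k. \tag{8}
$$

A single set suffices when $V/v_k^2\ge n_k$. The second inequality uses $2+4^kz\le8^k(2+2^{-k}z)$.

Stop at the first $k$ with $v_k>\max(4,\sqrt V)$; at that stage $D_k=D$. Put $D_{-1}=\emptyset$, $\mathcal D_{-1}=\{\emptyset\}$ and $x_k=\mathbb 1_{D_k}-\mathbb 1_{D_{k-1}}$, so that $\mathbb 1_D=\sum_kx_k$. We have $\|x_0\|_2^2\le n_0$ and, by the triangle inequality for Hamming distance,

$$
\|x_k\|_2^2\le5V/v_k^2+|D\cap(A_k\setminus A_{k-1})|,\qquad k\ge1.
$$

Since $v_k<2h_i$ on $A_k\setminus A_{k-1}$,

$$
\sum_kv_k\|x_k\|_2^2\le un_0+5V/u+2\sum_{i\in D}h_i.
$$

Write $\xi_i=\zeta_i+h_i$ and $G_k=\max_{D}\{\langle\xi,x_k\rangle-\frac12v_k\|x_k\|_2^2\}$. The last display yields

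$$
\max_{D\in\mathcal D}\sum_{i\in D}\zeta_i\le\tfrac12(un_0+5V/u)+\sum_kG_k. \tag{9}
$$

Hoeffding's lemma gives $\mathbb Ee^{s\langle\xi,x\rangle}\le e^{8s^2\|x\|_2^2}$. Taking $s=v_k/16$ and summing over the possible values of $x_k$, we get

$$
\mathbb Ee^{v_kG_k/16}\le|\mathcal D_k||\mathcal D_{k-1}|.
$$

Finally, $u/32=2^{-k-1}v_k/16$ and $\sum_k2^{-k-1}\le1$. Hölder's inequality therefore gives

$$
\log\mathbb E\exp\Big(\frac u{32}\sum_kG_k\Big)\le\sum_k2^{-k-1}\log\big(|\mathcal D_k||\mathcal D_{k-1}|\big)\le\sum_k2^{-k}\log|\mathcal D_k|.
$$

Combining this with (8) and (9) proves the lemma. ∎

## References

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability* 6, 899–929.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 131–148.

Hanneke, S., Wang, H. and Xu, M. (2026). Optimal learning under Tsybakov noise. arXiv:2608.08416.

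Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A* 69, 217–232.

Langford, J. and Zadrozny, B. (2005). Estimating class membership probabilities using classifier learners. *AISTATS*, PMLR R5, 198–205.

Lee, C., Li, L., Zhang, H. H. and Wang, M. (LLZW). Nonparametric learning with matrix-valued predictors in high dimensions. Manuscript.

Lee, C., Li, L., Zhang, H. H. and Wang, M. (2021). Nonparametric trace regression in high dimensions via sign series representation. arXiv:2105.01783.

Lee, C. and Wang, M. (2021). Beyond the signs: nonparametric tensor completion via sign series. arXiv:2102.00384.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. arXiv:1502.06134.

Milgrom, P. and Segal, I. (2002). Envelope theorems for arbitrary choice sets. *Econometrica* 70, 583–601.

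Steinwart, I. and Christmann, A. (2008). *Support Vector Machines*. Springer.

Wang, J., Shen, X. and Liu, Y. (2008). Probability estimation for large-margin classifiers. *Biometrika* 95, 149–167.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133, 167–178.

Zhivotovskiy, N. and Hanneke, S. (2016). Localization of VC classes: beyond local Rademacher complexities. arXiv:1606.00922.
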